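# Pointwise Adaptation to Anisotropic Smoothness with Unknown Density of the Design: a Phase Transition at the Exponent −1/2

Claude

*Autonomous unpublished manuscript*

**Abstract**—We estimate a multivariate regression function at a point where the design density may vanish or explode. Neither this density nor the anisotropic Hölder smoothness is known. Each of these unknowns alone costs at most a logarithm, but we show that together they can cost a power of $n$. For densities comparable to a sum of monomials $\prod_i|x_i|^{r_i}$, adaptation at a logarithmic price is possible if and only if all the exponents are at least $-1/2$. The positive part follows from an oracle inequality for local polynomials of any degree, with no smoothness of the density. For a single monomial we find exactly the ranges of smoothness on which a polynomial loss occurs. When at most one exponent is below $-1/2$, we also determine all the attainable rate exponents.

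**Keywords:** nonparametric regression, anisotropic Hölder spaces, adaptive estimation, degenerate design, oracle inequality.

**Mathematics Subject Classification:** 62G05, 62G08.

## 1. INTRODUCTION

Consider the random design regression model in dimension $d\ge2$:
$$Y_k=f(X^{(k)})+\sigma\xi_k,\qquad k=1,\dots,n.$$
The $X^{(k)}$ are i.i.d. with unknown density $g$ on $[-1,1]^d$. The $\xi_k$ are i.i.d. standard Gaussian and independent of the design. The level $\sigma>0$ and a bound $Q\ge\sup|f|$ are known. We want to estimate $f(0)$ when $g$ may degenerate at the origin.

For $d=1$, Gaïffas (2005) found the minimax rates under degenerate designs, and Gaïffas (2007) adapted to the smoothness at a logarithmic price. Guillou and Klutchnikoff (2011) obtained the anisotropic rates, with an estimator that does not use $g$ but needs the smoothness. They suggested that methods of Lepski's type could remove this requirement. We determine when it can be removed.

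In the white noise model, adaptation to anisotropy is well understood (Kerkyacharian *et al.*, 2001; Goldenshluger and Lepski, 2008; Klutchnikoff, 2014). The methods use smoothing operators that commute, a property which an unknown design destroys. In regression, the anisotropic results of Chichignoud and Lederer (2014) and Chichignoud and Loustau (2015) are proved for locally constant fits and a uniform design. Bertin *et al.* (2026) allow an unknown density in dimension one. Rough designs are known to slow down the estimation of a variance (Aronow and Lopatto, 2026) or of a treatment effect (Hou and Li, 2026). Here the target is the regression function itself, and the loss appears only through adaptation.

### 1.1. The Regression Function

Let $\lfloor s_i\rfloor$ be the largest integer strictly below $s_i$.

**Definition 1.** For $s\in(0,\infty)^d$ and $L>0$, the class $\mathcal F(s,L)$ consists of the functions bounded by $Q$ which, for every $i$ and along every line parallel to the $i$th axis, have $\lfloor s_i\rfloor$ derivatives, the last one being Hölder with exponent $s_i-\lfloor s_i\rfloor$ and constant $L$.

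Guillou and Klutchnikoff impose smoothness at the origin only. That is too little for adaptation, even with a known uniform design. Indeed, with $\varrho_s=L\sum_i|x_i|^{s_i}$, the functions $(\varepsilon-\varrho_s)^+$ and $\min\{(\varepsilon-\varrho_s)^+,\varrho_{s'}\}$ have smoothness $s$ and $s'$ at the origin. They differ there by $\varepsilon$, yet agree outside the small set $\{\varrho_s+\varrho_{s'}<\varepsilon\}$.

### 1.2. The Risk

Fix $q\ge1$ and put
$$R_n(\tilde f_n,f,g)=\big(\mathbb E_{f,g}|\tilde f_n-f(0)|^q\big)^{1/q}.$$
When a set replaces $f$ or $g$, the supremum over that set is meant. Estimators may be randomized, since averaging over the randomization does not increase the risk.

An event holds *with high probability* (w.h.p.) if its probability is at least $1-Cn^{-q-2}$. Inequalities between vectors, and the operations $\vee$, $\wedge$ and $1/s$, are coordinatewise.

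## 2. ESTIMATION PROCEDURE

### 2.1. Local Polynomials on Dyadic Cells

Let $\mathcal P$ be the space of polynomials of degree at most $\ell$ in each variable, and let $\mathcal H=\{1,1/2,1/4,\dots\}^d$. For $h\in\mathcal H$ define
$$I_h=\prod_i[h_i/2,h_i),\qquad \mu_h=\int_{I_h}g,\qquad N_h=\#\{k:X^{(k)}\in I_h\}.$$
The cells $I_h$ are disjoint. The *labels* record which cell, if any, contains each design point.

Let $\hat f_h$ be the value at $0$ of the least squares fit in $\mathcal P$ to the data in $I_h$. The fit is set to zero if it is not unique, or if it uses fewer than $C\log n$ points, for a large constant $C$.

Cut $[0,1)^d$ into half-open boxes with sides $h_i$, called $h$-boxes. Let $V_h$ be the space of functions which belong to $\mathcal P$ on each $h$-box. The bias is measured by
$$b_h(f)=\min_{v\in V_h}\ \sup_{[0,1)^d}|f-v|.$$

### 2.2. Selection Rule

**Definition 2.** A statistic $T$ *links* $h$ and $h'$ at level $\varepsilon$ if, given the labels, $|T-f(0)|\le C_0\varepsilon$ w.h.p. whenever $\min\{b_h(f),b_{h'}(f)\}\le\varepsilon$.

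Lemma 3 constructs links and fixes $C_0$. The link used in our main estimator is one of
$$\hat f_h,\qquad \hat f_{h'},\qquad \hat f_h+\hat f_{h'}-\hat f_{h\vee h'}.\tag{1}$$
The choice is made by testing, on $I_{h\vee h'}$, whether $f$ is rough and in which directions.

Let $\mathcal E=\{2^{-j}:0\le j\le\log_2n\}$. Suppose that for each $\varepsilon\in\mathcal E$ we have a finite set $\mathcal H_\varepsilon\subset\mathcal H$ and statistics $T_\varepsilon(h,h')=T_\varepsilon(h',h)$. Put
$$T_\varepsilon=\max_{h\in\mathcal H_\varepsilon}\min_{h'\in\mathcal H_\varepsilon}T_\varepsilon(h,h'),$$
with $T_\varepsilon=0$ if $\mathcal H_\varepsilon$ is empty. Take the smallest $\varepsilon\in\mathcal E$ for which the intervals $[T_{\varepsilon'}-C_0\varepsilon',T_{\varepsilon'}+C_0\varepsilon']$, $\varepsilon'\ge\varepsilon$, have a common point. The rule returns the midpoint of their intersection, clipped to $[-Q,Q]$.

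The estimator $f_n^*$ is obtained with
$$\mathcal H_\varepsilon=\{h:N_h\ge C_*\varepsilon^{-2}\log n\},\tag{2}$$
where $C_*$ is a large constant. The statistic $T_\varepsilon(h,h')$ is the link of Lemma 3(a) or (b), and is zero if the counts satisfy neither condition.

The reduction to pairs follows Cai and Low (2005) and Juditsky and Nemirovski (2020). The last step is the method of Lepski (1990), in the form given by Goldenshluger and Nemirovski (1997).

### 2.3. Heuristics of the Threshold

Let $d=2$ and $g\asymp|x_1|^r$. Compare a horizontal window with a vertical one, each holding $m=\varepsilon^{-2}$ points. The box that they span holds $mT$ points, say, and consists of about $T^{1/(1+r)}$ translates of the vertical window, which we call columns.

A disagreement between the two windows may come from oscillations of $f$ across the columns that are correlated with those of $g$. Such oscillations can be cancelled if the columns are populated, that is, if $T^{1/(1+r)}\le mT$. They can be detected through the variance if $mT\ge\varepsilon^{-4}$, that is, if $T\ge m$. The two ranges cover all $T$ exactly when $r\ge-1/2$.

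## 3. ASSUMPTIONS ON THE DENSITY

### 3.1. General Conditions

**Assumption 1.** *For every $h\in\mathcal H$, $0<\sup_{I_h}g\le\Lambda\inf_{I_h}g$.*

**Assumption 2.** *For all $h\le H$ in $\mathcal H$, $\mu_h\le\Lambda\mu_H\prod_i(h_i/H_i)^{1/2}$.*

### 3.2. Sums of Monomials

Let $\mathcal R\subset(-1,\infty)^d$ be finite, and let $G$ be the density on $[-1,1]^d$ proportional to $\sum_{r\in\mathcal R}\prod_i|x_i|^{r_i}$. Let $\mathcal G$ be the set of densities satisfying $G/2\le g\le2G$, and put
$$\nu(s)=2+\min_{r\in\mathcal R}\sum_i\frac{1+r_i}{s_i}.$$
The two model densities of Guillou and Klutchnikoff, $\prod_i|x_i|^{r_i}$ and $\sum_i|x_i|^{r_i}$, have this form. In both cases their rate for known $s$ is $n^{-1/\nu(s)}$.

The integral of a monomial over $I_h$ is a constant multiple of $\prod_ih_i^{1+r_i}$. Hence every $g\in\mathcal G$ satisfies $\mu_h\le4\mu_H$ for $h\le H$, and satisfies Assumption 2 if all the exponents are at least $-1/2$. Assumption 1 always holds. In both assumptions, $\Lambda$ depends only on $d$ and a bound on the exponents.

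## 4. MAIN RESULTS

**Theorem 1.** *Under Assumptions 1 and 2, for every measurable $f$ bounded by $Q$ and every $n\ge2$,*
$$R_n(f_n^*,f,g)\le C\inf_{h\in\mathcal H}\Big\{b_h(f)+\sqrt{\frac{\log n}{n\mu_h}}\Big\}.$$
*Both $f_n^*$ and $C$ depend only on $d,\ell,\sigma,Q,\Lambda,q$.*

**Theorem 2.** *Let $\mathcal G$ be as in Section 3.2.*

(i) *If $r_i\ge-1/2$ for all $r\in\mathcal R$ and all $i$, then for all $s\in(0,\ell+1]^d$ and $L>0$,*
$$R_n(f_n^*,\mathcal F(s,L),\mathcal G)=O\big((\log n/n)^{1/\nu(s)}\big).$$

(ii) *Otherwise there exist $s,s'\in(0,1]^d$ and $\gamma>\nu(s)=\nu(s')$ with the following property. For every $L>0$ and every sequence of estimators, there is a fixed $g\in\mathcal G$, with $g/G$ continuous, such that*
$$\limsup_{n\to\infty}\ n^{1/\gamma}R_n\big(\tilde f_n,\mathcal F(s,L)\cup\mathcal F(s',L),g\big)=\infty.$$

(iii) *If $g\in\mathcal G$ is known, one estimator attains all the rates in* (i), *whatever $\mathcal R$ is.*

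The next two results concern a single monomial, $\mathcal R=\{r\}$, with $L$ fixed. Put $\kappa_i=1+r_i$. For a pair $s,s'$ let $\delta=1/s'-1/s$, with positive and negative parts $\delta^\pm$, and define
$$\alpha=\sum_i\kappa_i\delta_i^-,\qquad \Psi(\tau)=\sum_i\min(\tau,\kappa_i)\,\delta_i^+-\tau(2+\alpha),$$
$$\nu(s|s')=\nu(s)+\min\Big\{2-\alpha,\ \max_{0\le\tau\le1/2}\Psi(\tau)\Big\},$$
$$\nu(s,s')=\max\{\nu(s),\ \nu(s'),\ \nu(s|s'),\ \nu(s'|s)\}.$$
A positive function $\gamma$ on a compact set $S\subset(0,\infty)^d$ is *attainable* if, for each $\eta>0$, one sequence of estimators satisfies $R_n(\tilde f_n,\mathcal F(s,L),\mathcal G)=O(n^{-1/\gamma(s)+\eta})$ for all $s\in S$.

**Theorem 3.** *For all $s,s'$,*
$$\inf_{\tilde f_n}R_n\big(\tilde f_n,\mathcal F(s,L)\cup\mathcal F(s',L),\mathcal G\big)\ge n^{-1/\nu(s,s')+o(1)}.$$
*Equality holds if one of the two sums $\sum_i(r_i+\frac12)\delta_i^\pm$ is nonnegative.*

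*If at most one $r_i$ is below $-1/2$, equality therefore holds for all pairs. In that case $\gamma$ is attainable on $S$ if and only if*
$$\max\{\gamma(s),\gamma(s')\}\ge\nu(s,s')\qquad\text{for all }s,s'\in S.$$

**Theorem 4.** *Let $r\in(-1,\infty)^d$ be arbitrary, and let $S$ be a product of compact intervals. The function $s\mapsto\nu(s)$ is attainable on $S$ if and only if no pair $s,s'\in S$ satisfies*
$$\nu(s)=\nu(s')\qquad\text{and}\qquad\sum_i(1+r_i)\delta_i^+<2<-\sum_ir_i\delta_i^+.\tag{3}$$

Some comments are in order.

- The condition in Theorem 2(i) says that $G\in L^p$ for every $p<2$. Zeros of any order are harmless. Adaptation is obstructed by strong poles, although these improve the rate for known $s$.
- To our knowledge, Theorem 1 is new even for unknown densities bounded away from zero and infinity.
- Take $r=(-3/4,0)$, $s=(1,1/2)$ and $s'=(1/5,1)$. Each class has rate $n^{-4/17}$, but their union has rate $n^{-2/9+o(1)}$.
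- The loss also affects Lipschitz functions. Condition (3) holds for $d=6$, $r=(-0.9,\dots,-0.9,0)$, $s=(2,\dots,2,1)$ and $s'=(1,\dots,1,4/3)$.
- The lower bounds use the unknown factor $g/G$. They do not apply to a design known to be exactly a product.
- When both sums in Theorem 3 are negative, we prove only the lower bound. The exact size of the loss for such pairs remains open.

## 5. PROOFS OF THE THEOREMS

The lemmas used here are stated in Section 6. The letters $c,C$ denote positive constants, and $n$ is large. Bounded values of $n$ are absorbed in the constants.

### 5.1. Proof of Theorem 1

Fix labels for which Lemma 1(i) holds. Let $h,h'\in\mathcal H_\varepsilon$, and use the notation $M,D,D',D^*$ of Section 6. For $C_*$ large, both $n\mu_h$ and $n\mu_{h'}$ exceed $C_*\varepsilon^{-2}\log n/4$. Assumption 2, applied to $h$ and to $h'$, then gives
$$M\ge\sqrt{D^*}\,\varepsilon^{-2}\log n.$$
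If $M\ge C_1D^*\log n$, Lemma 3(b) applies. If not, then
$$M^2\ge D^*\varepsilon^{-4}\log^2n\ge C_1^{-1}M\varepsilon^{-4}\log n,$$
and Lemma 3(a) applies. Thus every pair in $\mathcal H_\varepsilon$ is linked.

Fix $h\in\mathcal H$. Let $\varepsilon^*$ be the smallest level above $b_h(f)+C\sqrt{\log n/(n\mu_h)}$, with $C$ large. If there is no such level, the trivial bound $2Q$ suffices. Otherwise $h\in\mathcal H_\varepsilon$ and $b_h(f)\le\varepsilon$ for all $\varepsilon\ge\varepsilon^*$.

Each $\mathcal H_\varepsilon$ has at most $n$ elements. A union bound and Lemma 2 give $|f_n^*-f(0)|\le2C_0\varepsilon^*$ outside an event of probability $Cn^{-q}$. The exceptional events add at most $C/n$ to the risk. □

### 5.2. Proof of Theorem 2

**Step 1: parts (i) and (iii).** Take $\varepsilon=(\log n/n)^{1/\nu(s)}$ and $h_i\asymp\varepsilon^{1/s_i}$. Then $\mu_h\asymp\varepsilon^{\nu(s)-2}$, and $b_h(f)\le C\varepsilon$ by Lemma 1(ii). Theorem 1 gives (i).

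If $g$ is known, use (2) with the links of Lemma 3(d). Since $\mu_{h\vee h'}\ge\mu_h/4$, all pairs are linked, and the preceding proof gives (iii).

**Step 2: a computation for one monomial.** Let $\mathcal R=\{r\}$, $\gamma\ge\max\{\nu(s),\nu(s')\}$ and $e=\gamma-\nu(s)$. We claim that Lemma 4 applies if $\gamma<\nu(s|s')$.

In its notation, $j\in\mathcal J$ implies $|j_i|\le2\varepsilon^{-\delta_i^+}$. Integrating one coordinate at a time gives
$$\lambda_j\asymp\varepsilon^{\nu(s')-2-\gamma}\prod_i(1+|j_i|)^{\kappa_i-1},\qquad \lambda_j^0\le C\varepsilon^\alpha\lambda_j.\tag{4}$$
In particular $\lambda_0\to\infty$.

Let $\tau\in[0,1/2]$ and $p=1/(1-\tau)\in[1,2]$. We have $1+p(\kappa_i-1)=p(\kappa_i-\tau)$ and
$$\nu(s')=\nu(s)+\sum_i\kappa_i\delta_i^+-\alpha.\tag{5}$$
Summing (4) therefore yields
$$\sum_{j\in\mathcal J}\lambda_j^p\le C(\log n)^d\,\varepsilon^{-(2+\alpha)-p(e-\Psi(\tau))}.$$
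With $\tau=0$, this shows that $\varepsilon^4\sum_j\lambda_j\to0$ if $e<2-\alpha$. Since $\min(1,\lambda)\le\lambda^{p-1}$, it also shows that $\varepsilon^2\sum_j\lambda_j^0\min(1,\lambda_j)\to0$ if $e<\Psi(\tau)$. The claim follows.

**Step 3: part (ii).** Permute the coordinates so that some element of $\mathcal R$ has first coordinate below $-1/2$. Let $r^*$ be the lexicographically smallest element and put $\kappa_i=1+r_i^*$. Then $\kappa_1<1/2$, so we can choose $\alpha\in(0,2)$ with $\alpha>\kappa_1(2+\alpha)$. Put
$$1/s=(K^d,K^{d-1},\dots,K),\qquad \delta=(\alpha/\kappa_1,-\alpha/\kappa_2,0,\dots,0),\qquad 1/s'=1/s+\delta.$$
For $K$ large we have $s,s'\in(0,1]^d$. Moreover, $(r-r^*)\cdot a\ge0$ for every $r\in\mathcal R$ and every $a$ between $(1/s)\wedge(1/s')$ and $(1/s)\vee(1/s')$. Hence $r^*$ attains the minima defining $\nu(s)$ and $\nu(s')$, and these two numbers are equal.

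The monomial $r$ contributes to $\lambda_j$ a term of order $n\prod_ih_i'y_i^{r_i}$, where $y_i=(1+|j_i|)h_i'$. Its contribution to $\lambda_j^0$ is at most a constant times the same expression with $h\wedge h'$ in place of $h'$. In both cases $y_i\asymp\varepsilon^{a_i}$ for some $a$ as above, so $r^*$ dominates and (4) remains true.

Finally, $2-\alpha>0$ and $\Psi(\kappa_1)=\alpha-\kappa_1(2+\alpha)>0$. By the computation of Step 2, Lemma 4 applies for some exponent greater than $\nu(s)$. This proves (ii). □

### 5.3. Proof of Theorem 3

**Step 1: lower bounds.** Let $\gamma<\nu(s,s')$ and $\varepsilon=n^{-1/\gamma}$. If $\gamma<\nu(s)$, compare the zero function with a smooth bump of height $c\varepsilon$ and widths $\varepsilon^{1/s_i}$. Under the design $G$, the Kullback divergence is $O(n\varepsilon^{\nu(s)})=o(1)$, so the risk is at least $c\varepsilon$. The case $\gamma<\nu(s')$ is the same.

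In the remaining case, Step 2 of Section 5.2 applies to $(s,s')$ or to $(s',s)$. This proves the lower bound, and with it the necessity of the condition for attainability.

**Step 2: a sufficient condition.** Call $(s,s')$ *$\gamma$-admissible* if there are $a\ge1/s$ and $a'\ge1/s'$ such that $\gamma\ge2+\max(\kappa\cdot a,\kappa\cdot a')$ and the numbers
$$\beta=\gamma-\kappa\cdot(a\wedge a'),\qquad t=\sum_i(a_i-a_i')^+,\qquad t'=\sum_i(a_i'-a_i)^+$$
satisfy
$$\beta\ge\max\{4,\ 2+\tfrac12\min(t,t')\}\qquad\text{or}\qquad\beta\ge\max(t,t').\tag{6}$$
We claim that a function $\gamma$ is attainable on $S$ if every pair in $S$ is $\max\{\gamma(s),\gamma(s')\}$-admissible.

Choose $\ell$ with $S\subset(0,\ell+1]^d$. At level $\varepsilon$, let $h(a)_i$ be the largest power of two not exceeding $c_0\varepsilon^{a_i}$. By Lemma 1(ii), for $c_0$ small we have $b_{h(1/s)}(f)\le\varepsilon$ on $\mathcal F(s,L)$ for all $s\in S$. Fix $\eta\in(0,1/2)$ and put
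$$\mathcal H_\varepsilon=\{h(1/s):s\in S,\ \varepsilon^{-\gamma(s)}\le n^{1-2\eta}\}.$$
This set has $O(\log^dn)$ elements.

For two of its elements, choose representatives $s,s'$ and corresponding vectors $a,a'$. On the event of Lemma 1(i), the bandwidths $h=h(a)$ and $h'=h(a')$ satisfy
$$N_h,N_{h'}\ge cn^{2\eta}\varepsilon^{-2},\qquad M\ge cn^{2\eta}\varepsilon^{-\beta},\qquad D\le C\varepsilon^{-t},\qquad D'\le C\varepsilon^{-t'}.$$
Also $\beta\ge2$. By (6), Lemma 3(a) or (c) links them. The same statistic links $h(1/s)$ and $h(1/s')$, because $b_h$ is nondecreasing in $h$. A union bound and Lemma 2 give the risk $O(n^{-(1-2\eta)/\gamma(s)})$ on $\mathcal F(s,L)$. Since $\gamma(s)\ge2$, the claim follows.

**Step 3: admissibility.** By symmetry, suppose that $\sum_i(r_i+\frac12)\delta_i^-\ge0$, that is, $\sum_i\delta_i^-\le2\alpha$. Let $\gamma\ge\nu(s,s')$ and $e=\gamma-\nu(s)\ge0$. We show that $(s,s')$ is $\gamma$-admissible.

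If $e\ge2-\alpha$, take $a=1/s$ and $a'=1/s'$. Then $\beta=2+e+\alpha$ and $t\le2\alpha$, so the first alternative in (6) holds.

Otherwise $\alpha<2$ and $\Psi\le e$ on $[0,1/2]$. For $\tau\in[1/2,1]$, (5) gives $\Psi(\tau)\le e+\alpha-(2+\alpha)/2\le e$. By the minimax theorem for bilinear functions,
$$\min_{0\le x\le\delta^+}\ \max_{0\le\tau\le1}\Big\{\kappa\cdot x+\tau\Big(\sum_i(\delta_i^+-x_i)-2-\alpha\Big)\Big\}=\max_{0\le\tau\le1}\Psi(\tau)\le e.$$
Take a minimizer $x$, and put $a=1/s+x$ and $a'=1/s'$. Then $\beta=2+\alpha+e-\kappa\cdot x$. The value $\tau=0$ gives $\gamma\ge2+\kappa\cdot a$ and $\beta\ge2+\alpha\ge2\alpha\ge t$. The value $\tau=1$ gives $\beta\ge t'$. So the second alternative in (6) holds.

Step 2, applied to the set $\{s,s'\}$ with the constant function $\nu(s,s')$, gives the equality. Applied to $S$, it gives the last assertion. □

### 5.4. Proof of Theorem 4

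Suppose that a pair satisfies (3). By (5), $\alpha=\sum_i\kappa_i\delta_i^+<2$. For small $\tau>0$ we have $\Psi(\tau)=\tau(-\sum_ir_i\delta_i^+-2)>0$. Thus $\nu(s,s')>\nu(s)=\nu(s')$, and $\nu$ is not attainable.

Suppose now that no pair satisfies (3). Take $s,s'\in S$ with $\nu(s)\le\nu(s')=\gamma$, and put $a'=1/s'$. On the segment from $1/s$ to $(1/s)\vee a'$, choose $a$ with $\kappa\cdot a=\kappa\cdot a'$. Then $1/a\in S$. Write $\alpha=\kappa\cdot(a-a')^+=\kappa\cdot(a'-a)^+$, so that $\beta=2+\alpha$.

If $\alpha<2$, the failure of (3) for $(1/a,1/a')$, in both orders, gives $t,t'\le2+\alpha$.

If $\alpha\ge2$, use the failure of (3) for the pair with reciprocals $a$ and $a+\tau(a'-a)$, where $0<\tau<2/\alpha$. It gives $\tau(t'-\alpha)\le2$. Letting $\tau\uparrow2/\alpha$ yields $t'\le2\alpha$.

In both cases (6) holds, and Step 2 of Section 5.3 concludes. □

## 6. TECHNICAL LEMMAS

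**Lemma 1.** (i) *W.h.p., $n\mu_h/2-C\log n\le N_h\le2n\mu_h+C\log n$ for all $h\in\mathcal H$.*

(ii) *If $f\in\mathcal F(s,L)$ and $s\in(0,\ell+1]^d$, then $b_h(f)\le CL\sum_ih_i^{s_i}$.*

**Lemma 2.** *Let $\varepsilon^*\in\mathcal E$. Suppose that at every level $\varepsilon\ge\varepsilon^*$, some $h\in\mathcal H_\varepsilon$ satisfies $|T_\varepsilon(h,h')-f(0)|\le C_0\varepsilon$ for all $h'\in\mathcal H_\varepsilon$. Then the selection rule has error at most $2C_0\varepsilon^*$.*

Given $h,h'\in\mathcal H$, put $H=h\vee h'$, $U=I_H$ and $M=N_H$. The $h$-boxes cut $U$ into $D\le\prod_iH_i/h_i$ congruent *rows*. The $h'$-boxes cut it into $D'\le\prod_iH_i/h_i'$ congruent *columns*. Put $D^*=\max(D,D')$.

**Lemma 3.** *Let Assumption 1 hold, let $\varepsilon\le1$, and suppose that $\min(N_h,N_{h'},M)\ge\varepsilon^{-2}\log n$. For suitable constants $C_0$ and $C_1\ge1$, a link at level $\varepsilon$ exists in each of the following cases:*

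(a) $C_1\min\{M,\ M^2/\min(D,D')\}\ge\varepsilon^{-4}\log n$;

(b) $M\ge C_1D^*\log n$ *and* $M\ge\sqrt{D^*}\,\varepsilon^{-2}\log n$;

(c) $\min(N_h,N_{h'},M)\ge n^\eta\varepsilon^{-2}$ *and* $M\ge n^\eta D^*$, *where the constants may depend on* $\eta>0$;

(d) *$g$ is known.*

*In cases* (a)–(c), *the link depends on $g$ only through $\Lambda$.*

For the lower bound we use non-dyadic boxes. Fix $s,s'$ and $\gamma>0$, and put $\varepsilon=n^{-1/\gamma}$, $h_i=\varepsilon^{1/s_i}$ and $h_i'=\varepsilon^{1/s_i'}$. For $j\in\mathbb Z^d$ let
$$B=\prod_i[-h_i,h_i],\qquad B_j=\prod_i\big[(j_i-\tfrac12)h_i',(j_i+\tfrac12)h_i'\big).$$
Let $B_j^*$ be the box concentric with $B_j$ and three times as wide, and let $\mathcal J=\{j:B_j\cap B\ne\emptyset\}$. Put $\lambda_j=n\int_{B_j^*}G$ and $\lambda_j^0=n\int_{B_j\cap B}G$.

**Lemma 4.** *Suppose that*
$$\lambda_0\to\infty,\qquad\varepsilon^4\sum_{j\in\mathcal J}\lambda_j\to0,\qquad\varepsilon^2\sum_{j\in\mathcal J}\lambda_j^0\min(1,\lambda_j)\to0.$$
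*Let $0<\gamma'<\gamma$ and $\mathcal F=\mathcal F(s,L)\cup\mathcal F(s',L)$. Every sequence of estimators satisfies $n^{1/\gamma'}R_n(\tilde f_n,\mathcal F,\mathcal G)\to\infty$. Moreover, $\limsup_nn^{1/\gamma'}R_n(\tilde f_n,\mathcal F,g)=\infty$ for some $g\in\mathcal G$ with $g/G$ continuous.*

The last three lemmas serve to prove Lemma 3. Assumption 1 is in force, and probabilities are conditional on the labels. The points in $I_h$ are then i.i.d., with a density $p_h\in[1/\Lambda,\Lambda]$ relative to the uniform probability on $I_h$.

Write $\|\cdot\|_h$ and $\langle\cdot,\cdot\rangle_h$ for the $L^2$ norm and product of this uniform probability. Without an index, norms, distances, integrals and orthogonal projections $\Pi$ refer to the uniform probability on $U$. Let $V$ and $W$ be the restrictions of $V_h$ and $V_{h'}$ to $U$, and let $E=V+W$.

**Lemma 5.** (i) *We have $\Pi_V\Pi_W=\Pi_W\Pi_V=\Pi_{\mathcal P}$, and $\operatorname{dist}(u,\mathcal P)\le\operatorname{dist}(u,V)+\operatorname{dist}(u,W)$ for all $u$.*

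(ii) *The kernel $K$ of $\Pi_E$ satisfies $|K|\le CD^*$ and $\int|K(x,y)|\,dy\le C$.*

(iii) *The $h$-boxes meeting $U$ cut $I_{h'}$ into $D$ parts of equal volume, and $\|v\|_{h'}\le C\|v\|$ for $v\in V_h$.*

**Lemma 6.** *Let $\hat P$ be the fit of Section 2.1, computed from $N\ge1$ of the points in $I_h$. W.h.p., for all $P\in\mathcal P$,*
$$\|\hat P-P\|_h+|\hat P(0)-P(0)|\le C\big(\|f-P\|_h+\sqrt{\log n/N}\big).$$

**Lemma 7.** *Let $Z$ be the space of functions constant on each of $k$ sets of equal volume partitioning $U$. Suppose that $N\le n$ observations in $U$ have regression function $u$, with $|u|\le C$. Put $\zeta^4=\log n/\min(N,N^2/k)$. There is a statistic $\hat\rho\ge0$ such that w.h.p.*
$$\hat\rho+\zeta\asymp\operatorname{dist}(u,Z)+\zeta,$$
*with constants independent of the partition.*

## 7. APPENDIX

### 7.1. Proofs of Lemmas 1 and 2

At most $n$ cells have $\mu_h\ge1/n$, and Bernstein's inequality handles them. For the other cells the lower bound is trivial, and $\mathbb P(N_h\ge k)\le n\mu_h/k!$. Summing over $h$ with $k=\lceil C\log n\rceil$ gives Lemma 1(i).

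On an $h$-box, let $A_i$ be interpolation in $x_i$ at $\ell+1$ equally spaced nodes. These operators are uniformly bounded for the supremum norm, and $|f-A_if|\le CLh_i^{s_i}$ by Taylor's formula. Part (ii) follows from
$$f-A_1\cdots A_df=\sum_iA_1\cdots A_{i-1}(f-A_if).$$

For Lemma 2, let $h$ be the bandwidth in the hypothesis. By symmetry,
$$\min_{h'}T_\varepsilon(h,h')\le T_\varepsilon\le\max_{h'}T_\varepsilon(h,h').$$
Thus all intervals of level at least $\varepsilon^*$ contain $f(0)$. The selected intersection is therefore contained in the interval of level $\varepsilon^*$, and clipping cannot increase the error. □

### 7.2. Proof of Lemma 3

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. Consider a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $\varkappa$, whose expectation is the identity. Its spectrum lies in $[1/2,3/2]$ with probability at least $1-2ke^{-1/(10\varkappa)}$.

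Apply this to Gram matrices. If a linear space satisfies $\|u\|_\infty^2\le k\|u\|^2$, its dimension is at most $k$. For $Ck\log n\le N\le n$ points, we get w.h.p.
$$N^{-1}\sum_l u^2(X^{(l)})\asymp\|u\|^2\qquad\text{for all }u\text{ in the space}.\tag{7}$$
By Lemma 5(ii), we may fix $C_1$ so that (7) holds on $E$ when $M\ge C_1D^*\log n$.

**Reduction of (a) and (b) to a test.** Put $\rho=\operatorname{dist}(f,\mathcal P)$. We shall construct a decision $\Delta\in\{V,W,\mathcal P\}$ such that w.h.p.:

- if $b_h(f)\le\varepsilon$, then either $\Delta=V$, or $\Delta=\mathcal P$ and $\rho\le C\varepsilon$;
- if $b_{h'}(f)\le\varepsilon$, then either $\Delta=W$, or $\Delta=\mathcal P$ and $\rho\le C\varepsilon$.

According as $\Delta=V$, $W$ or $\mathcal P$, take the first, second or third statistic in (1).

To see that this is a link, suppose that $|f-v|\le\varepsilon$ with $v\in V_h$. Since $0$ and $I_h$ lie in the same $h$-box, Lemma 6 gives $|\hat f_h-f(0)|\le C\varepsilon$. If also $\rho\le C\varepsilon$, let $P=\Pi_{\mathcal P}f$. Lemma 5(iii), applied to $v-P$, gives $\|f-P\|_{h'}\le C\varepsilon$. By Lemma 6, both $\hat f_{h'}$ and $\hat f_H$ are within $C\varepsilon$ of $P(0)$. The other hypothesis is symmetric.

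From now on assume that $\min\{b_h(f),b_{h'}(f)\}\le\varepsilon$.

**Case (a).** By symmetry, let $D\le D'$. Split the data in $U$ into five parts of size $\asymp M$. Fit $\hat P$ on the first part and subtract it from the other responses. Their regression function becomes $u=f-\hat P$. By Lemma 6, w.h.p.,
$$\|u\|_\infty\le C,\qquad \rho=\operatorname{dist}(u,\mathcal P)\le\|u\|\le C(\rho+\varepsilon).$$
Apply Lemma 7 to the second part, with the trivial partition. We obtain $\hat\rho_0$ with $\hat\rho_0+\varepsilon\asymp\rho+\varepsilon$.

We shall choose a large integer $J$, and then a constant $C_2$ large in terms of $J$. If $\hat\rho_0\le C_2\varepsilon$, set $\Delta=\mathcal P$; then $\rho=O(\varepsilon)$, as required. Otherwise $\hat\rho_0\asymp\rho\asymp\|u\|$. Moreover, each term of the form $C(J)\varepsilon$ below is at most $\hat\rho_0/J$. In the rest of this case, $C$ depends on neither $J$ nor $C_2$.

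Let $Z$ be the space of step functions obtained by dividing each side of $U$ into $J$ equal parts. Define $Z_V$ by dividing every row in the same way, and $Z_W$ by dividing every column. In each coordinate, one of these last two partitions equals that of $Z$ and the other refines it. Hence $\Pi_{Z_V}\Pi_{Z_W}=\Pi_Z$, and
$$\operatorname{dist}(u,Z)\le\operatorname{dist}(u,Z_V)+\operatorname{dist}(u,Z_W).\tag{8}$$
Equivalence of norms on $\mathcal P$, applied on each row, gives $\operatorname{dist}(v,Z_V)\le C\|v\|/J$ for $v\in V$. Thus $b_h(f)\le\varepsilon$ implies $\operatorname{dist}(u,Z_V)\le C\hat\rho_0/J$. The same holds for $h'$ and $Z_W$.

Apply Lemma 7 to the third and fourth parts, obtaining $\hat\rho_1$ for $Z$ and $\hat\rho_2$ for $Z_V$. Condition (a) gives $\zeta\le C(J)\varepsilon$ in both cases. Together with (8), this yields
$$b_h(f)\le\varepsilon\ \Longrightarrow\ \hat\rho_2\le C\hat\rho_0/J,\qquad\quad b_{h'}(f)\le\varepsilon\ \Longrightarrow\ \hat\rho_1\le C(\hat\rho_2+\hat\rho_0/J).\tag{9}$$

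Suppose first that $\hat\rho_1>J^{-1/2}\hat\rho_0$. Set $\Delta=V$ if $\hat\rho_2\le J^{-3/4}\hat\rho_0$, and $\Delta=W$ otherwise. By (9), this is correct for $J$ large.

Suppose next that $\hat\rho_1\le J^{-1/2}\hat\rho_0$. Fit $\hat z\in Z$ by least squares on the fifth part. The proof of Lemma 6, with $Z$ in place of $\mathcal P$, gives
$$\|u-\hat z\|\le C\operatorname{dist}(u,Z)+C(J)\varepsilon\le CJ^{-1/2}\rho<\rho/4.$$
Let $\Delta$ be whichever of $V$ and $W$ is closer to $\hat z$. If $b_h(f)\le\varepsilon$, then $\operatorname{dist}(u,V)\le\varepsilon<\rho/4$, while $\operatorname{dist}(u,W)\ge\rho-\varepsilon$ by Lemma 5(i). Hence $\Delta=V$. The other hypothesis gives $\Delta=W$ in the same way.

**Case (b).** Identify functions with their vectors of values at the $M$ points of $U$. Let $A$ be the Euclidean projection on the orthogonal complement of $V$ in $E$. Its rank is at most $CD^*$. Put
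$$\hat\rho_V^2=M^{-1}\big(|AY|^2-\sigma^2\operatorname{rank}A\big)^+,\qquad \rho_V^2=M^{-1}|Af|^2.$$
The function $f$ is uniformly within $\varepsilon$ of an element of $E$. So (7) gives $\rho_V+\varepsilon\asymp\operatorname{dist}(f,V)+\varepsilon$. Gaussian and chi-square tail bounds give, w.h.p.,
$$|\hat\rho_V^2-\rho_V^2|\le C\rho_V\sqrt{\frac{\log n}M}+C\,\frac{\sqrt{D^*\log n}+\log n}M\le\frac{\rho_V^2}2+C\varepsilon^2.$$
Thus $\hat\rho_V+\varepsilon\asymp\operatorname{dist}(f,V)+\varepsilon$. Define $\hat\rho_W$ likewise.

Set $\Delta=\mathcal P$ if both statistics are at most $C_3\varepsilon$, with $C_3$ large. Then $\rho\le C\varepsilon$ by Lemma 5(i). Otherwise choose the space with the smaller statistic. This is correct, because a true hypothesis has a statistic below $C_3\varepsilon$.

**Case (c).** If $h$ and $h'$ are comparable, $\hat f_{h\wedge h'}$ is a link. So assume that $I_h$, $I_{h'}$ and $U$ are distinct, and put $m=n^\eta\varepsilon^{-2}$. For weights $w_k$ carried by the points in $[0,1)^d$, write $w(u)=\sum_kw_ku(X^{(k)})$. We show that w.h.p. some weights satisfy
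$$\sum_k|w_k|\le C,\qquad\max_k|w_k|\le\frac Cm,\qquad|w(v)-v(0)|\le\frac{\|v\|_\infty}n\quad(v\in V_h\cup V_{h'}),\tag{10}$$
where the supremum norm is over $[0,1)^d$.

This suffices. The constraints are convex and involve only the design points, so we can take their solution of least Euclidean norm, or zero if there is none. Given the design, $\sum_kw_kY_k$ then has bias $O(\varepsilon)$ and Gaussian noise of variance $O(1/m)$. The proof that (10) is feasible is free to use $g$.

By (7), the weights $w^h$ of $\hat f_h$ are bounded by $C/N_h$, and $w^h(P)=P(0)$ on $\mathcal P$. The same holds for $w^{h'}$.

Each $v\in V$ extends polynomially to the $h$-boxes meeting $U$, which cover $I_{h'}$. So there is $\psi_V\in V$ with $\langle\psi_V,v\rangle=w^{h'}(v)$ on $V$. On a row, $|\psi_V|$ is at most $CD/N_{h'}$ times the number of points of $I_{h'}$ in the corresponding box. W.h.p. all these numbers are at most $C(N_{h'}/D+\log n)$. Therefore
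$$\|\psi_V\|_1\le C,\qquad\|\psi_V\|_\infty\le C(1+D\log n/m)\le CM/m.$$

Define $\psi_W$ from $w^h$ in the same way. Let $k_H\in\mathcal P$ represent $P\mapsto P(0)$, and put $\psi_0=\psi_V+\psi_W-k_H$. For $v\in V$, Lemma 5(i) gives $\langle\psi_W,v\rangle=(\Pi_{\mathcal P}v)(0)=\langle k_H,v\rangle$. By this and its symmetric counterpart, $\psi_0$ represents $w^{h'}$ on $V$ and $w^h$ on $W$.

We now replace $\psi_0$ by weights on $U$, using the golfing scheme of Gross (2011). Form $J=\lceil6/\eta\rceil$ disjoint batches of $M'\asymp M$ points of $U$. For $k$ in batch $j$, put
$$z_k=\frac{\psi_{j-1}(X^{(k)})}{M'p_H(X^{(k)})},\qquad\text{and set}\qquad\psi_j=\psi_{j-1}-\sum_{k\in\text{batch }j}z_kK(X^{(k)},\cdot)\in E.$$
Given $\psi_{j-1}$, each value $\psi_j(y)$ is centered. Since $|K|\le CD^*$ and $\int K^2(x,y)\,dx=K(y,y)$, Bernstein's inequality bounds it by $C\|\psi_{j-1}\|_\infty\sqrt{D^*\log n/M}$.

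Elements of $E$ are polynomial on $DD'\le n^2$ boxes, so their supremum norm is controlled by their values at $Cn^2$ fixed nodes. Hence, w.h.p., $\|\psi_j\|_\infty\le n^{-\eta/3}\|\psi_{j-1}\|_\infty$ for every $j$. It follows that $|z_k|\le C/m$ and $\|\psi_J\|_\infty\le1/n$.

Bernstein's inequality and Lemma 5(ii) also give
$$\sum_{k\in\text{batch }j}|z_k|\le2\|\psi_{j-1}\|_1+1,\qquad\|\psi_j\|_1\le C(\|\psi_{j-1}\|_1+1).$$
As $J$ is fixed, $\sum_k|z_k|\le C$. Finally, $\langle\psi_0,u\rangle=z(u)+\langle\psi_J,u\rangle$ on $E$. Thus $w=w^h+w^{h'}-z$ satisfies (10).

**Case (d).** Here the classical commutation argument works. Let $k_h\in\mathcal P$ satisfy $\langle k_h,P\rangle_h=P(0)$ on $\mathcal P$, and put
$$\check f_h=N_h^{-1}\sum_{X^{(k)}\in I_h}Y_k\,(k_h/p_h)(X^{(k)}).$$
W.h.p. this is within $C\varepsilon$ of $\langle k_h,f\rangle_h$, and likewise for $h'$ and $H$.

For $v\in V_h$ we have $\langle k_h,v\rangle_h=v(0)$ and $\langle k_{h'},v\rangle_{h'}=\langle k_H,v\rangle_H$. Indeed, the last two functionals are tensor products which differ only in coordinates where $h_i'<H_i=h_i$. In these coordinates $v$ is polynomial on $[0,H_i)$, and both factors evaluate it at $x_i=0$. By symmetry, $\check f_h+\check f_{h'}-\check f_H$ is a link. □

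### 7.3. Proof of Lemma 4

We perturb $f$ and $g$ with common random signs, in the spirit of Robins *et al.* (2009). The tilting of the prior which cancels the Poisson normalization is also used by Aronow and Lopatto (2026).

**Step 1: two mixtures.** Let $g_0\le2G$ be a density. Let $\phi$ be smooth, with values in $[0,1]$, equal to $1$ on $[-1/2,1/2]^d$ and supported in $(-1,1)^d$. Put
$$\theta(x)=\frac{\phi(x/h)}{\log n},\qquad\phi_j(x)=\phi(x/h'-j),\qquad\mathcal J_0=\{j\in\mathcal J:\lambda_j\le1\}.$$
For $\omega\in\{-1,1\}^{\mathcal J_0}$ define
$$f_0=c\varepsilon\theta,\qquad f_\omega=c\varepsilon\sum_{j\in\mathcal J_0}\omega_j\phi_j,\qquad w_\omega=\theta\sum_{j\in\mathcal J_0}\omega_j\mathbf 1_{B_j}.$$
The supports of the $\phi_j$ have bounded overlap. So for $c$ small, $f_0\in\mathcal F(s,L)$ and $f_\omega\in\mathcal F(s',L)$. We have $f_0(0)=c\varepsilon/\log n$, while $f_\omega(0)=0$ because $0\notin\mathcal J_0$.

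Draw $\omega$ with probability proportional to $\exp(2n\int g_0w_\omega)$. Given $\omega$, let the design be a Poisson process of intensity $2ng_0(1+w_\omega)$. The regression function is $f_0$ in the first mixture and $f_\omega$ in the second. The design has the same law in both.

The tilt cancels the exponential factor of the Poisson likelihood. Given the design, the law of $\omega$ is therefore proportional to
$$\prod_{j\in\mathcal J_0}\ \prod_{X^{(k)}\in B_j}\big(1+\omega_j\theta(X^{(k)})\big).$$
The signs are thus conditionally independent. Their conditional mean $\bar\omega_j$ is $0$ if $B_j\cap B$ contains no point, and is $\theta(X^{(k)})$ if $X^{(k)}$ is its only point. Put $\bar f=c\varepsilon\sum_j\bar\omega_j\phi_j$.

**Step 2: the conditional means nearly agree.** Call $j\in\mathcal J_0$ *crowded* if $B_j\cap B$ contains a point and $B_j^*$ contains at least two. Call a point *exceptional* if it lies in $B_j^*$ for a crowded $j$, or in $B_j\cap B$ for some $j\notin\mathcal J_0$.

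At any other design point $X^{(k)}$, the term $\bar\omega_j\phi_j(X^{(k)})$ can be nonzero only if $X^{(k)}$ is the sole point of $B_j\cap B$. Hence $\bar f(X^{(k)})=f_0(X^{(k)})$, whether or not this point lies in $B$.

For crowded $j$, the number of points in $B_j^*$ is at most twice the number of ordered pairs of distinct points in $(B_j\cap B)\times B_j^*$. The expected number of such pairs is at most $C\lambda_j^0\lambda_j$. Consequently,
$$\mathbb E\sum_k(\bar f-f_0)^2(X^{(k)})\le C\varepsilon^2\sum_{j\in\mathcal J}\lambda_j^0\min(1,\lambda_j)\to0.$$
So the total variation distance between the Gaussian response laws with means $f_0$ and $\bar f$ tends to zero in probability.

**Step 3: the fluctuations cannot be detected.** Given the design, let $\chi^2$ be the chi-square divergence of the second mixture from the Gaussian law with mean $\bar f$. Then
$$1+\chi^2=\mathbb E\exp(\zeta^\top A\zeta'),\qquad A_{jj'}=\frac{c^2\varepsilon^2}{\sigma^2}\sum_k\phi_j(X^{(k)})\phi_{j'}(X^{(k)}),$$
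where $\zeta$ and $\zeta'$ are conditionally independent copies of $\omega-\bar\omega$.

Hoeffding's lemma gives $\mathbb Ee^{x\cdot\zeta}\le e^{|x|^2/2}$. The expectation therefore does not decrease when $\zeta$, and then $\zeta'$, is replaced by a standard Gaussian vector. If $\operatorname{tr}A^2<1$, we obtain
$$1+\chi^2\le\det(I-A^2)^{-1/2}\le(1-\operatorname{tr}A^2)^{-1/2}.$$
Let $n_j$ be the number of points in $B_j^*$. Row $j$ of $A$ has a bounded number of nonzero entries, each at most $C\varepsilon^2n_j$. Since $\lambda_j\le1$ on $\mathcal J_0$,
$$\mathbb E\operatorname{tr}A^2\le C\varepsilon^4\sum_{j\in\mathcal J_0}(\lambda_j+\lambda_j^2)\to0.$$
Together with Step 2, this shows that the total variation distance between the two mixtures tends to zero.

**Step 4: return to $n$ observations.** With probability tending to one, the process has at least $n$ points. Given $\omega$, a random choice of $n$ of them is an i.i.d. sample with design density $g_\omega\propto g_0(1+w_\omega)$. Hence any estimator has error at least $c\varepsilon/(2\log n)$, with probability at least $1/2-o(1)$, under one of the pairs $(f_0,g_\omega)$ or $(f_\omega,g_\omega)$. Taking $g_0=G$ proves the first assertion.

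**Step 5: a single density.** Start from $g_0=G$. Apply Step 4 with base density $g_{k-1}$ and a large sample size $n_k$. We obtain $f_k\in\mathcal F$ and $g_k\propto g_{k-1}(1+w)$, with $|w|\le1/\log n_k$, under which the above error has probability greater than $1/3$. Approximating $w$ in $L^1(G)$, we may take it continuous.

We have $|g_k/g_{k-1}-1|\le3/\log n_k$. If the $n_k$ grow fast enough, the ratios $g_k/G$ stay in $[1/2,2]$ and converge uniformly, and the limit density $g$ satisfies $n_k\int|g-g_k|\to0$. Under $(f_k,g)$, the same error at sample size $n_k$ eventually has probability at least $1/4$. □

### 7.4. Proof of Lemma 5

The projections $\Pi_V$ and $\Pi_W$ are tensor products of one-dimensional projections on piecewise polynomials. In each coordinate, one of the two partitions of $[H_i/2,H_i)$ is trivial. This gives the product formula. The inequality in (i) follows from
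$$u-\Pi_{\mathcal P}u=(u-\Pi_Vu)+\Pi_V(u-\Pi_Wu).$$

It follows that $\Pi_E=\Pi_V+\Pi_W-\Pi_{\mathcal P}$. The kernel of $\Pi_V$ is bounded by $CD$ and vanishes unless both arguments lie in the same row. The other two kernels satisfy the analogous bounds, which proves (ii).

If $h_i=H_i$, the $i$th side of an $h$-box meeting $U$ is $[0,H_i)$, which contains the sides of both $U$ and $I_{h'}$. If $h_i<H_i$, the $i$th sides of $U$ and $I_{h'}$ coincide and are partitioned by the boxes. This proves the first part of (iii). Each side of such a box is at most twice the corresponding side of its row. So the supremum of a polynomial on the box is at most $C$ times its root mean square on the row. Squaring and averaging over the rows gives the second part. □

### 7.5. Proof of Lemma 6

Let $P_f$ be the projection of $f$ on $\mathcal P$ in $L^2(p_h)$. It is bounded on $I_h$, and $\|P_f-P\|_h\le\Lambda\|f-P\|_h$ for all $P\in\mathcal P$.

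For each element $\varphi$ of an orthonormal basis of $\mathcal P$, the variables $(Y_k-P_f(X^{(k)}))\varphi(X^{(k)})$ are centered and uniformly sub-Gaussian. The normal equations and (7) give $\|\hat P-P_f\|_h\le C\sqrt{\log n/N}$ w.h.p. If $N<C\log n$, this bound holds because $\hat P=0$. Finally, $|P(0)|\le C\|P\|_h$ on $\mathcal P$, by scaling. □

### 7.6. Proof of Lemma 7

We use squared differences of paired responses, a device from variance estimation (see Robins *et al.*, 2008). If $\zeta$ exceeds a small constant, take $\hat\rho=0$.

Otherwise, retain a Poisson number of observations with mean $N/2$; w.h.p. enough are available. Give them independent uniform marks in $\{1,\dots,\lceil N/k\rceil\}$. A part of the partition and a mark define a *group*. There are $k'\asymp\max(N,k)$ independent groups, with Poisson sizes of mean $\asymp N/k'$. So group $j$ has at least two points with probability $\pi_j\asymp(N/k')^2$.

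In that event put $S_j=(Y-Y')^2/2-\sigma^2$, using its first two responses. Otherwise put $S_j=0$. Then $\mathbb ES_j$ equals $\pi_j$ times the variance of $u(X)$ on the corresponding part. By Assumption 1, this variance is comparable to the variance under the uniform law. With $N'=N^2/k'\asymp\min(N,N^2/k)$, we get
$$\frac1{N'}\sum_j\mathbb ES_j\asymp\operatorname{dist}^2(u,Z).$$
Moreover, $\mathbb E|S_j|^l\le\pi_j\,l!\,C^l$ for $l\ge2$. Bernstein's inequality gives, w.h.p.,
$$\Big|\sum_j(S_j-\mathbb ES_j)\Big|\le C\big(\sqrt{N'\log n}+\log n\big)\le CN'\zeta^2.$$
It remains to take $\hat\rho^2=(\sum_jS_j)^+/N'$. □
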